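# A Near-Linear Time Approximation Scheme for Capacitated Facility Location in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $n$ points in $\mathbb R^d$: clients of unit demand, and facilities with arbitrary opening costs and arbitrary hard capacities. For fixed $d$ and $\varepsilon>0$, we compute in $n\,\mathrm{polylog}\,n$ time a solution that respects every capacity and, with high probability, costs at most $1+\varepsilon$ times the optimum. The degree of the polylogarithm depends on $d$ and $\varepsilon$. To our knowledge, not even a polynomial-time approximation scheme was known for $d\ge3$.

The method also gives a deterministic polynomial-time scheme in metrics of fixed doubling dimension, where the cost of a facility may be any nondecreasing function of its load. For capacitated $k$-median it gives cost at most $1+\varepsilon$ times the optimum, using at most $(1+\varepsilon)k$ facilities. The main step cuts the alternating paths between two assignments into local pieces, each with its own nearby unit of spare capacity.

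## 1 Introduction

Let $A$ be a set of *facilities* and $B$ a set of *clients* in a metric space, with $n=|A|+|B|$. We write $|xy|$ for distance. Each $a\in A$ has a nondecreasing function $f_a:\{0,\dots,n\}\to[0,\infty]$ with $f_a(0)=0$. An *assignment* is a map $\sigma:B\to A$. It puts *load* $\ell(a)=|\sigma^{-1}(a)|$ on $a$, and its *size* is the number of facilities with positive load. Its cost is

$$\mathrm{cost}(\sigma)=w(\sigma)+\sum_{a\in A} f_a(\ell(a)),\qquad\text{where } w(\sigma)=\sum_{b\in B}|b\,\sigma(b)|.$$

For a given $k$, let OPT be the least cost of an assignment of size at most $k$. We assume that it is finite.

With $k=|A|$ this is *universal facility location* [17]. In *capacitated facility location*, $f_a$ equals an opening cost for loads from 1 up to the capacity of $a$, and is infinite beyond it. *Capacitated $k$-median* has zero opening costs and a general $k$. Bipartite matching is the case $|A|=|B|$ with unit capacities and zero opening costs.

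**Previous work.** Sharathkumar and Agarwal [20] showed that, for fixed $d$, a $(1+\varepsilon)$-approximate perfect matching of two $m$-point sets in $\mathbb R^d$ under any $L_p$-norm can be computed with high probability in $m\,\mathrm{poly}(\log m,1/\varepsilon)$ time. Their result has since been derandomized [1], and extended to transportation [9, 12] and to matching with penalties [18]. All of these are minimum-cost flow problems. Having to decide which capacity to buy makes the problem NP-hard.

In general metrics, local search gives constant factors for capacitated and universal facility location [14, 17, 19], including a factor of 5 for arbitrary capacities [3]. No approximation scheme exists there unless P = NP [10]. Without capacities, schemes are known in the plane [2], and in near-linear time in $\mathbb R^d$ [13] and in doubling metrics [7].

With capacities, Arora, Raghavan and Rao [2] gave a quasi-polynomial scheme for $k$-median that exceeds the capacities by a factor $1+\varepsilon$. The closest earlier result is due to Cohen-Addad [6]. For $k$-median with uniform capacities, and with no violation, he obtained a quasi-polynomial scheme in doubling metrics and a polynomial one in the plane. When $(1+\varepsilon)k$ facilities are allowed, constant factors are known for uniform capacities in general metrics [16], and from recent work in low dimension [5]. For capacitated facility location we know of no earlier polynomial-time scheme for $d\ge3$, and of no near-linear one for $d=2$.

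**Our results.** For fixed $d$ and $\varepsilon$, we compute an assignment of cost at most $(1+\varepsilon)\mathrm{OPT}$ and size at most $(1+\varepsilon)k$. In doubling dimension $d$ the algorithm is deterministic and runs in polynomial time (Theorem 1). In $\mathbb R^d$ it is Monte Carlo and takes $n\,\mathrm{polylog}(n\Delta)$ time if the nonzero distances and finite nonzero costs lie in $[1,\Delta]$ (Theorem 2). For capacities and opening costs the dependence on $\Delta$ can be removed (Theorem 3).

For facility location the size bound is vacuous, so no constraint is relaxed. For $k$-median the guarantee is bicriteria, and we do not obtain a scheme with exactly $k$ facilities.

The obstacle is the one that [20] faces for matching. A change in one place can displace clients along an alternating path that crosses cells at every scale. The usual dynamic program therefore needs polylogarithmically many portals per cell and records the flow through each, which takes quasi-polynomial time. We use a constant number of portals. Three ideas make this possible.

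- We take the portals from nets that favor the expensive facilities of the current assignment. Wherever these portals fail to carry flow cheaply, there is a nearby *hub* that can pay for one extra facility, and the hubs have small expected total weight (Section 2).
- We cut the alternating paths between the current and the optimal assignment into pieces. The lengths of the pieces are set by the prices in a convex program of Eisenberg–Gale type [8]. Every cut point receives its own unit of spare capacity, so a path can be interrupted there (Section 3).
- The prices vary slowly in space, so the interacting pieces can be grouped into disjoint cells. A cell is evaluated by one bipartite matching, computed with [20], however complicated the paths inside it are (Sections 4, 5).

Repairing badly cut parts of an optimum with a reference solution is an idea of Cohen-Addad, Feldmann and Saulpic [7]; see also [6]. Our tree is a variant of Talwar's [22], and the path decomposition is standard in capacitated local search [14, 19]. The rounding at hubs follows the single-node rounding of Levi, Shmoys and Swamy [15].

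## 2 Approximating the Metric

Let $X$ be the set of locations; several facilities and clients may share one. Until Theorem 3, all nonzero distances and all finite nonzero values of the $f_a$ lie in $[1,\Delta]$, where $\Delta\ge2$. Each $f_a$ can be evaluated in constant time. Let $D(x,r)$ denote the closed ball in $X$.

The analysis uses only the packing property: for $t\ge1$, a ball of radius $tr$ contains $O(t^d)$ points that are pairwise more than $r$ apart. Constants in $O(\cdot)$ depend only on $d$. We assume $\varepsilon\le1/2$. Let $\alpha=\Theta(\varepsilon)$ be a sufficiently small power of $1/2$, and put $\gamma=\alpha^6=2^{-g}$.

Fix a *current assignment* $\sigma$ of size at most $2k$, with loads $\ell$ and cost $V\in(0,\infty)$. Give facility $a$ the *weight* $\omega_a=f_a(\ell(a))+V/k$ if $\ell(a)>0$, and $\omega_a=0$ otherwise. Let $\omega(x)$ be the total weight located at $x$. The weights sum to at most $3V$.

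**Nets.** Put $N_h=X$ for $h<0$. For $h\ge0$, scan $N_{h-1}$ in order of nonincreasing weight. Add a point to $N_h$ if it is farther than $2^h$ from all points already added. Otherwise attach it to one of those within distance $2^h$. Following the attachments from $x$ leads to a point $\pi_h(x)\in N_h$ with

$$|\pi_{h-1}(x)\,\pi_h(x)|\le2^h,\qquad |x\,\pi_h(x)|<2^{h+1},\qquad \omega(\pi_h(x))\ge\omega(x).$$

**The tree.** Let $q=O(1)$ be a sufficiently large integer, and let $h_0$ be the least multiple of $q$ with $2^{h_0}\ge\Delta$. Draw one number $\varrho$ uniformly from $[1/4,1/2]$. For each multiple $i<h_0$ of $q$, form a partition $\mathcal P_i$ by sending each point to the first point of $N_{i-3}$, in a fixed order, within distance $\varrho2^i$.

The *cells of level $h$* are the classes of the common refinement of all $\mathcal P_i$ with $i>h-q$. They have diameter at most $2^h$. The cells of levels $-1,\dots,h_0+g$ form a tree $Q$, whose root is $X$ and whose *bottom cells* are single points. Equal sets at different levels count as different cells. We write $h(C)$ for the level of $C$. The proofs of the next two lemmas are in the appendix.

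**Lemma 1** *Every cell has $O(1)$ children. If $r\le2^h$ and $Z$ is the number of level-$h$ cells that meet a fixed ball of radius $r$, then $\mathbb E[Z\cdot\mathbf 1_{Z>1}]=O(r/2^h)$. In particular, $\Pr[Z>1]=O(r/2^h)$ for every $r$.*

**Portals.** The *portals* of a level-$h$ cell $C$ are the points of $N_{h-g}$ within distance $2^h$ of $C$. There are $O(\gamma^{-d})$ of them, and they include $\pi_{h-g}(x)$ for every $x\in C$.

Form a graph with a node $(C,v)$ for each portal $v$ of each cell $C$. Whenever $C'$ is a child of $C$, join each $(C,v)$ to each $(C',v')$ by an edge of length $|vv'|$. Identify $x\in X$ with the only node of its bottom cell, and let $d_Q$ be the shortest-path distance. By the triangle inequality, nodes of different cells are joined by a shortest path that has exactly one node in each cell on the tree path between them. We call such a path a *walk*.

For $r\ge1$, call the ball $D(x,4r)$

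- *clean* if $d_Q(y,z)\le|yz|+20\alpha^3r$ for all $y,z$ in it;
- *safe* if $d_Q(y,z)\le48r$ for all $y,z$ in it.

Every clean ball is safe.

**Lemma 2** *(i) If $x\in C$ and $v$ is a portal of $C$, then $d_Q(x,(C,v))\le(1+4\gamma)|xv|$. (ii) A fixed ball is clean with probability $1-O(\alpha^3)$.*

**Hubs.** For $v\in X$, let $t(v)$ be the largest $h\le h_0$ with $v\in N_h$, and put $U(v)=D(v,10\cdot2^{t(v)})$. Then $v$ is a portal of every cell $C$ of level $t(v)+g$ that meets $U(v)$. If there are at least two such cells, we call each of the nodes $(C,v)$ a *hub* of weight $\omega(v)$. By Lemma 1,

$$\mathbb E[\text{total weight of the hubs}]=O(\gamma V).\tag{1}$$

**Lemma 3** *Suppose $D=D(x,4r)$ is not safe, and let $y\in D$. Then there is a hub $(C,v)$ with $y\in C$, $D\not\subseteq C$, $\omega(v)\ge\omega(y)$ and $d_Q(y,(C,v))\le8r$.*

**Proof:** Let $h$ be the least integer with $2^h\ge r$, and let $v=\pi_h(y)$. Then $\omega(v)\ge\omega(y)$ and $|yv|<2^{h+1}<4r$. Every point of $D$ is within $8r+2^{h+1}\le\min(12r,10\cdot2^h)$ of $v$. Hence $D\subseteq U(v)$; when $h>h_0$ this holds because $U(v)=X$.

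Let $C$ be the cell of level $t(v)+g$ that contains $y$. If $D\subseteq C$, then Lemma 2(i) puts all of $D$ within $d_Q$-distance $24r$ of $(C,v)$, and $D$ is safe. So $D\not\subseteq C$, which makes $(C,v)$ a hub. The distance bound follows from Lemma 2(i). $\square$

## 3 Path Partition

The objects of this section are used only in the analysis, and none of them depends on $\varrho$.

Call an assignment *settled* if its connection cost $w$ is within a factor $1+\alpha$ of the least possible for its loads. Suppose that $\sigma$ is settled and $V\ge\mathrm{OPT}$. Let $\sigma^*$ be an optimal assignment, with loads $\ell^*$. View each client $b$ as an arc from $\sigma(b)$ to $\sigma^*(b)$, with *mass* and *net cost*

$$m(b)=|b\,\sigma^*(b)|+|b\,\sigma(b)|,\qquad \phi(b)=|b\,\sigma^*(b)|-|b\,\sigma(b)|.$$

Both extend additively to sets of arcs. The total mass is at most $2V$. Any two facilities or clients on a path $P$ of arcs are within distance $m(P)$.

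Decompose the arcs into cycles and paths, so that exactly $\kappa_a=\max(0,\ell(a)-\ell^*(a))$ paths start at $a$. Reassigning the clients on the cycles changes no load, so the cycles have total net cost at least $-\alpha V$. Hence

$$w(\sigma)+\sum_P\phi(P)\le w(\sigma^*)+\alpha V.\tag{2}$$

A path of mass zero has net cost zero and ends at the location where it starts. From now on, *path* means a path of positive mass. Such a path has mass at least 1. For the rest of this section we assume that there is one.

Let $s_P$ be the first facility of $P$. Each path takes one unit of load away from $s_P$, which leaves a unit of spare capacity there if we are willing to pay $\omega_{s_P}$. The next lemma shares out these units.

**Lemma 4** *There are prices $p_P\ge m(P)/\alpha^2$ with $\sum_Pp_P=O(V/\alpha^2)$, and numbers $x_{bP}\ge0$, such that the 1-Lipschitz function*
$$R(u)=\min_P\,(p_P+|u\,s_P|)$$
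*satisfies the following. Here $b$ ranges over the arcs of positive mass on paths.*

1. *$\sum_Px_{bP}=2m(b)/\big(\alpha^2R(\sigma^*(b))\big)$ for every $b$, and $\sum_bx_{bP}\le1$ for every $P$.*
2. *If $x_{bP}>0$, then $R(\sigma^*(b))=p_P+|\sigma^*(b)\,s_P|$.*

**Proof:** Maximize
$$\frac2{\alpha^2}\sum_bm(b)\ln r_b-\sum_Pp_P$$
subject to $0<r_b\le p_P+|\sigma^*(b)\,s_P|$ and $p_P\ge m(P)/\alpha^2$ for all $b$ and $P$. The objective tends to $-\infty$ if some $p_P\to\infty$ or some $r_b\to0$, so the maximum is attained. At the maximum, $r_b=R(\sigma^*(b))$.

The constraints are linear, so Lagrange multipliers exist. Let $x_{bP}$ be those of the upper bounds on $r_b$. Stationarity gives property 1, with $\sum_bx_{bP}=1$ unless $p_P=m(P)/\alpha^2$. Complementary slackness gives property 2. The prices that exceed their lower bounds sum to at most
$$\sum_{b,P}x_{bP}\,p_P\le\sum_br_b\sum_Px_{bP}\le4V/\alpha^2,$$
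and the others sum to at most $2V/\alpha^2$. $\square$

Cut each path into *pieces* as follows. Starting from the current facility $x$, take arcs until their mass exceeds $\alpha^2R(x)$ or the path ends, and then repeat. Let $x_S$ be the first facility of a piece $S$. The *body* of $S$ consists of all its arcs except the last, and has mass at most $\alpha^2R(x_S)$. A piece is *full* if another piece, its *successor*, follows it on its path. Put

$$r_S=R(x_S)+m(S),\qquad D_S=D(x_S,4r_S).$$

**Lemma 5** *We have $\sum_Sr_S=O(V/\alpha^2)$. Moreover, the full pieces can be given distinct paths as partners, so that the partner of $S$ consists of a single piece and lies in $D_S\cap D_{S'}$, where $S'$ is the successor of $S$.*

**Proof:** A full piece has $m(S)>\alpha^2R(x_S)$, so $r_S\le2m(S)/\alpha^2$. The last piece of $P$ has $r_S\le R(s_P)+m(P)\le p_P+m(P)$. Summing gives the first claim.

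Call $\sum_Px_{bP}$ the *demand* of $b$. Let $S$ be a full piece from $x$ to $x'$. We claim that the arcs of $S$ whose heads are within distance $R(x')$ of $x'$ have total demand at least 1.

- Suppose the last arc $b$ has $m(b)\ge\alpha^2R(x)$. Then $R(x')\le R(x)+2m(b)\le2m(b)/\alpha^2$, so $b$ alone has demand at least 1.
- Otherwise $m(S)<2\alpha^2R(x)\le(1-2\alpha^2)R(x)\le R(x')$, so all arcs of $S$ qualify. Their heads have $R\le2R(x)$, so their total demand is at least $m(S)/(\alpha^2R(x))\ge1$.

Join $S$ to $P$ if $x_{bP}>0$ for one of these arcs $b$. Since $\sum_bx_{bP}\le1$, any $j$ full pieces have at least $j$ neighbors. Hall's theorem now gives distinct partners.

Let $P$ be the partner of $S$, joined to it through an arc with head $u$. Then
$$R(s_P)\ge R(u)-|u\,s_P|=p_P\ge m(P)/\alpha^2,$$
so $P$ is a single piece. Every point of $P$ is within $|u\,s_P|+m(P)\le R(u)\le2R(x')$ of $u$, and hence within $3R(x')$ of $x'$. Finally, $R(x')\le\min(r_S,r_{S'})$ and $|xx'|\le r_S$. So $P$ lies in both balls. $\square$

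## 4 Algorithm

We first describe the solutions over which one round of the algorithm optimizes.

**Plans.** For $u\in\mathbb Z^X$, let $\Sigma u$ be the sum of its entries. Let $W(u)$ be the least cost of a flow on $X$ whose net outflow at each $x$ is at least $u(x)$. Equivalently, $W(u)$ is the least cost of matching all positive units of $u$ to distinct negative units. It is finite exactly when $\Sigma u\le0$, and it is subadditive. Let $\delta_x$ be the unit vector at $x$, and write $\ell(x)$ for the total load at location $x$.

The *home* of a client $b$ is the lowest cell $C$ that contains $\sigma(b)$ and satisfies $|b\,\sigma(b)|\le\alpha2^{h(C)}$. A *plan* consists of:

- a set $T$ of cells that contains the root and, with any other cell, its parent and siblings;
- new loads $\ell'(a)\in\{0,\dots,n\}$;
- integer vectors $e_C$ and $y_C$ on the portals of each cell $C$, with $e_{\rm root}=0$, with $\Sigma y_C=0$, and with $y_C=0$ for $C\notin T$.

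The *host* of a client is the lowest cell of $T$ at or above its home. Let $n_C$ be the number of clients hosted by $C$, and let $\beta_C$ be the sum of $\delta_b-\delta_{\sigma(b)}$ over them. For $C\in T$, these depend only on $C$ and on whether $C$ is a leaf of $T$.

Put $\mathrm{in}_C=(\ell(x)-\ell'(x))\delta_x$ for a bottom cell $C=\{x\}$. For any other cell, let $\mathrm{in}_C$ be the sum of $e_{C'}$ over its children $C'$. The *value* and *traffic* of the plan are

$$\mathrm{val}=\sum_af_a(\ell'(a))+\sum_{C\in T}W(\beta_C+y_C)+\sum_CW(\mathrm{in}_C-y_C-e_C),$$

$$\mathrm{tr}=\sum_C2^{h(C)}\big(\|e_C\|_1+\|y_C\|_1\big).$$

Informally, $C$ passes the load $e_C$ to its parent, and moves the load $y_C$ between its portals by rematching the clients it hosts. The *size* of a plan is the number of facilities with $\ell'(a)>0$. A plan is *bounded* if $\|e_C\|_1\le5n$ and $\|y_C\|_1\le2n_C$ for all $C$.

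Let $L$ be the number of levels of $Q$ plus $\lceil\log_2n\rceil$, and put $\xi=\gamma/L$. The algorithm rests on two lemmas.

**Lemma 6** *Suppose $\sigma$ is settled and $V\ge\mathrm{OPT}$. With probability at least $1/2$ over $\varrho$, there is a bounded plan of size at most $(1+O(\alpha))k$ with $\mathrm{val}+\xi\,\mathrm{tr}\le\mathrm{OPT}+O(\alpha)V$.*

**Lemma 7** *Given $\sigma$ and $\varrho$, one can compute a list of settled assignments with the following property. For every bounded plan of finite value, some assignment on the list has cost at most $(1+O(\alpha))(\mathrm{val}+\xi\,\mathrm{tr})$ and size at most $1+O(\alpha)$ times that of the plan.*

*In doubling metrics this takes $n^{O(1)}(\log n\Delta)^{\varepsilon^{-O(1)}}$ deterministic time. In $\mathbb R^d$ it takes $n(\log n\Delta)^{\varepsilon^{-O(1)}}$ time and succeeds with high probability.*

To start, the algorithm takes the $k$ facilities that admit the largest loads at finite cost. It distributes $|B|$ units of load among them and computes a settled assignment for these loads. In each round it draws a new $\varrho$ and applies Lemma 7. It then replaces $\sigma$ by the cheapest assignment on the list of size at most $(1+\varepsilon)k$, if that assignment is cheaper than $\sigma$. It stops early if the cost reaches zero.

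We bound the cost and the running time first, and then prove Lemma 6. Lemma 7 is proved in Section 5.

**Cost of the assignment.** Once $V\le\mathrm{OPT}$ there is nothing to prove. Otherwise, with probability at least $1/2$, the round ends with cost $V'\le\mathrm{OPT}+\varepsilon V/4$, by our choice of $\alpha$. Put $V_\infty=\mathrm{OPT}/(1-\varepsilon/4)\le(1+\varepsilon/2)\mathrm{OPT}$. In such a round, $V'-V_\infty\le(\varepsilon/4)(V-V_\infty)$.

The initial cost is at most $n\Delta$. So after $O(\log(n\Delta/\varepsilon))$ rounds, $V<V_\infty+\varepsilon/2$ with high probability. Every cost is zero or at least 1, and therefore $V\le(1+\varepsilon)\mathrm{OPT}$.

**Running time.** The number of rounds is absorbed in the bounds of Lemma 7. The tree changes only when some $\varrho2^i$ passes a distance between two points. There are thus $O(n^2\log\Delta)$ different trees, and in a doubling metric we try all of them in every round. This makes the algorithm deterministic.

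**Proof of Lemma 6.** If there is no path, let $T$ consist of the root, let all vectors be zero, and take $\ell'=\ell^*$. Then (2) proves the claim. Otherwise we use the pieces of Section 3.

*Step 1: the set $T$.* Call a cell $C$ *large* if $R(x)<2^{h(C)}$ for some $x\in C$. Parents of large cells are large, and no bottom cell is large. Let $T$ consist of the root and all children of large cells. For a leaf $C$ of $T$ and $x\in C$,

$$2^{h(C)}\le R(x),\qquad\text{and}\qquad R(x)<4\cdot2^{h(C)}\ \text{ unless $C$ is the root}.\tag{3}$$

The second inequality holds because the parent of $C$ is large and $R$ is 1-Lipschitz.

*Step 2: tokens.* We define the vectors by moving tokens, each representing a unit of load. A token moves by walks and by rides.

A *ride* through a level-$h$ cell $C\in T$, from $u\in C$ to $u'\in C$, uses a nonempty set $J$ of clients hosted by $C$. Let $v=\pi_{h-g}(u)$ and $v'=\pi_{h-g}(u')$. The token walks from $u$ to $(C,v)$, reappears at $(C,v')$, and walks to $u'$. We add $\delta_v-\delta_{v'}$ to $y_C$. The *net cost* of the ride is
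$$W\Big(\delta_u-\delta_{u'}+\sum_{b\in J}(\delta_b-\delta_{\sigma(b)})\Big)-\sum_{b\in J}|b\,\sigma(b)|.$$
Different rides will use disjoint sets of clients.

Let $e_C(v)$ be the net number of moves from $(C,v)$ up to the parent of $C$. The moves between $C$ and its children then form a flow with net outflow $\mathrm{in}_C-y_C-e_C$. Suppose that at each point $x$, the number of tokens that start minus the number that finish is at least $\ell(x)-\ell'(x)$. Then the bottom cells contribute zero to the last sum in val, and subadditivity of $W$ gives

$$\mathrm{val}\le\sum_af_a(\ell'(a))+w(\sigma)+\sum_{\rm rides}\big(\text{net cost}+O(\gamma2^{h})\big)+\sum_{\text{other walks}}\text{length}.\tag{4}$$

The term $O(\gamma2^h)$ covers the replacement of $u,u'$ by $v,v'$ and, by Lemma 2(i), the two walks of the ride. A ride through a level-$h$ cell, or a walk within its subtree, adds $O(2^h)$ to the traffic.

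*Step 3: crossing the pieces.* Call a piece $S$ clean or safe if $D_S$ is. Call a clean piece *good* if, in addition:

- (a) the ball $D(x_S,\alpha^2R(x_S))$ lies in one leaf of $T$;
- (b) the last client of $S$ lies in its own home.

By (3), condition (a) holds whenever the ball lies in one cell of level $\lfloor\log_2(R(x_S)/4)\rfloor$. So by Lemma 1, (a) or (b) fails with probability $O(\alpha)$.

A piece is *kept* if it is safe or is the partner of a safe piece. Otherwise it is *dropped*. One token starts at $s_P$ for each path $P$. Tokens cross the kept pieces as follows.

- **$S$ is good.** Let $C$ be the leaf in (a). Each client $b$ of the body has $|b\,\sigma(b)|\le\alpha^2R(x_S)$, so by (3) it is hosted by $C$. If the body is nonempty, the token rides from its first to its last facility, using its clients. The vector in the definition of the net cost telescopes to $\sum_b(\delta_b-\delta_{\sigma^*(b)})$. So the net cost is at most $\phi(\text{body})$.

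  Let $b$ now be the last client of $S$. The token rides through the host of $b$ from $\sigma(b)$ to $b$, with $J=\{b\}$, at net cost $-|b\,\sigma(b)|$. It then walks to $\sigma^*(b)$. By (3) and the definition of a home, both rides have $2^h\le2r_S/\alpha$. The piece contributes at most $\phi(S)+O(\alpha^3r_S)$ to (4).

- **$S$ is clean but not good.** The token walks from one end to the other. This contributes at most $m(S)+O(\alpha^3r_S)\le\phi(S)+2m(S)+O(\alpha^3r_S)$.

- **$S$ is kept but not clean.** The token walks from one end to the other. The length is at most $48r_S$ if $S$ is safe. If $S$ is the partner of a safe piece $S^-$, it is at most $48r_{S^-}$, by Lemma 5.

A dropped piece contributes nothing. For pieces that are not clean we also use $0\le\phi(S)+r_S$.

*Step 4: stranded tokens.* Consider a maximal run of dropped pieces on a path $P$, and let $S'$ be its first piece. A new token starts at the end of the run. The token at $x_{S'}$ is *stranded*, and we *reserve* a path for it.

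- If $S'$ is the first piece of $P$, we reserve $P$.
- Otherwise $S'$ follows a kept full piece $S$. A full piece is not a partner, so $S$ is safe. We reserve the partner of $S$, and the token walks to the first facility of that path. This walk has length at most $48r_S$.

No path is reserved twice. Indeed, partners are distinct, a path reserved in the second way is kept, and a path reserved in the first way begins with a dropped piece.

The token is now at the first facility $a$ of its reserved path, and $a\in D_{S'}$. This ball is not safe. By Lemma 3, the token can walk a further distance of at most $8r_{S'}$ to a hub of weight at least $\omega_a$, and we let it do so.

Next we send the tokens from the hubs to facilities by solving a transportation problem. Facility $a$ accepts at most $\kappa_a$ tokens, and only from hubs of weight at least $\omega_a$. Sending a token to $a$ costs the length of the walk, plus $\xi$ times its traffic, plus $\omega_a/\kappa_a$. Returning each token to the facility it came from is feasible, since the reserved paths are distinct.

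Take an optimal vertex of this problem, which is integral, and let $z_a$ tokens finish at $a$. No hub sends tokens to two facilities that both have $z_a<\kappa_a$, because flow could then be shifted between them in either direction. Charging each such facility to a hub that serves it gives

$$\sum_{a:\,z_a>0}\omega_a\le\sum_{a:\,z_a>0}z_a\frac{\omega_a}{\kappa_a}+(\text{total weight of the hubs}).\tag{5}$$

Put $\ell'=\ell^*+z$. The condition of Step 2 holds, because the new tokens only add starts. If $z_a>0$, then $0<\ell'(a)\le\ell(a)$, and so $f_a(\ell'(a))+V/k\le\omega_a$.

Each piece accounts for at most five walks, and each ride uses a client of its own. Hence the plan is bounded.

*Step 5: the total.* Let $\Lambda_S=2^h$, where $h$ is the level of the lowest cell containing $D_S$. Summing Lemma 1 over the levels gives $\mathbb E[\Lambda_S]=O(Lr_S)$. A walk between points of $D_S$ has traffic $O(\Lambda_S)$. So does a walk to or from the hub that Lemma 3 provides for $D_S$, because the cell of that hub meets $D_S$ without containing it.

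We bound the optimum of the transportation problem by the cost of returning every token. Let $E$ be the sum of the following nonnegative terms.

1. $O(\alpha^3r_S+\xi\Lambda_S+\xi r_S/\alpha)$ for every piece $S$.
2. $2m(S)$ for every piece that violates (a) or (b).
3. $O(r_S)$ for every piece $S$ such that $S$, its successor or its partner is not clean.
4. $\omega_a/\kappa_a$ for every reserved path, where $a$ is its first facility.
5. The total weight of the hubs.

Steps 3 and 4, together with (2), (4) and (5), show that

$$\mathrm{val}+\xi\,\mathrm{tr}\le\mathrm{OPT}+\alpha V+E,\qquad \frac Vk\,\big|\{a:z_a>0\}\big|\le E.$$

By Lemmas 2(ii) and 5, terms 1 and 3 have expected sum $O(\alpha^3)\sum_Sr_S=O(\alpha V)$. Term 2 has expected sum $O(\alpha V)$. A path can be reserved only if one of at most two pieces, fixed independently of $\varrho$, is not clean. At most $\kappa_a$ paths start at $a$, so term 4 has expected sum $O(\alpha^3V)$. Term 5 is bounded by (1).

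Thus $\mathbb E[E]=O(\alpha V)$, and $E=O(\alpha V)$ with probability at least $1/2$ by Markov's inequality. The plan has size at most $k+|\{a:z_a>0\}|$, and the lemma follows. $\square$

## 5 Dynamic Program

This section proves Lemma 7. Each cell has a constant number of portals, so a table indexed by all vectors $e_C$ would already have polynomial size. For near-linear time the vectors must be rounded. We cannot round up their sums, since the instance may have no capacity to spare. As in the approximation scheme for knapsack [11], we round the value instead and keep the best exact sum.

**Round vectors.** Put $\theta=\xi/18$. Call an integer *round* if its absolute value is at most $10n$ and has at most $\lceil\log_2(2/\theta)\rceil$ significant binary digits. There are $O(\theta^{-1}\log n)$ round integers. If $\|u\|_1\le5n$, rounding each entry down gives a round vector $\hat u\le u$ with $\|u-\hat u\|_1\le\theta\|u\|_1$. Fix a portal $o_C$ of each cell $C$.

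Suppose $u$ and $u'$ are supported on a set of diameter at most $\rho$, and both have sum at most zero. Then

$$W(u')\le W(u)+\rho\,\|u-u'\|_1.\tag{6}$$

To see this, keep the pairs of an optimal matching for $u$ whose two units are still present in $u'$. At most $\|u-u'\|_1$ positive units of $u'$ remain unmatched, and we match them arbitrarily.

**Information at each cell.** A *partial plan* at $C$ specifies the data of a plan on the subtree of $C$. Its value and size are summed over this subtree. Its *type* records whether $C$ is an inner cell of $T$, a leaf of $T$, or outside $T$.

We store partial plans with $e_C=\hat e+t\,\delta_{o_C}$, where $\hat e$ is round and $t\ge0$ is an integer. The *key* of a partial plan consists of its type, the vector $\hat e$, and its value and size rounded up to powers of $1+\theta$, with zero kept separate. For each key we retain one partial plan with the least $t$. We call this step *trimming*. All finite values that arise are at most $(n\Delta/\varepsilon)^{O(1)}$, so there are $(\log n\Delta)^{\varepsilon^{-O(1)}}$ keys.

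**Computing the tables.** We first list candidate loads at each point. A facility $a$ may receive load zero. For each threshold in $\{0,1,1+\theta,(1+\theta)^2,\dots\}$ up to $(1+\theta)\Delta$, it may also receive the largest load whose cost is within the threshold, found by binary search. We combine the facilities at one point along a balanced binary tree. For each rounded cost and rounded size we retain the largest total load.

We then process the cells from the bottom up. At a cell $C$ we try every combination of:

- a type for $C$;
- stored partial plans of compatible types at its children, or candidate loads if $C$ is a bottom cell;
- a round vector $\hat e$;
- if $C\in T$, a round vector $\hat y$ with $\|\hat y\|_1\le4n_C$.

Put $y_C=\hat y-(\Sigma\hat y)\delta_{o_C}$ if $C\in T$, and put $t=\max(0,\Sigma\,\mathrm{in}_C-\Sigma\hat e)$. The term $W(\mathrm{in}_C-y_C-e_C)$ is then finite. It is a flow problem on $O(\gamma^{-d})$ points, which we solve exactly.

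The term $W(\beta_C+y_C)$ is a perfect bipartite matching problem on $O(n_C)$ points, counted with multiplicity. In a doubling metric we solve it exactly. In $\mathbb R^d$ we solve it within a factor $1+\alpha$ by [20], and use the cost of that matching in the value.

Coincident points cause no difficulty for [20]. After opposite units at the same location are cancelled, the instance is empty or has optimum at least 1, so a small perturbation separates the points. Repeating each call and keeping the best matching makes all calls succeed with high probability.

**Accuracy.** Fix a bounded plan of finite value, with vectors $e^*_C$ and $y^*_C$. We show by induction that each cell stores a partial plan of the same type, with $\hat e=\widehat{e^*_C}$ and $\Sigma e_C\le\Sigma e^*_C$. Note that these conditions imply $\|e_C-e^*_C\|_1\le2\theta\|e^*_C\|_1$.

At a bottom cell, some candidate has at least the total load of the fixed plan. Its cost and size exceed those of the fixed plan by a factor of at most $1+\theta$ per rounding step. At any other cell, take the partial plans given by induction. In both cases $\Sigma\,\mathrm{in}_C$ is at most its value in the fixed plan, which is at most $\Sigma e^*_C$. So the choice $\hat e=\widehat{e^*_C}$, $\hat y=\widehat{y^*_C}$ gives $\Sigma e_C\le\Sigma e^*_C$, and trimming preserves this. Also $\|y_C-y^*_C\|_1\le2\theta\|y^*_C\|_1$.

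The portals of $C$ and of its children lie in a set of diameter at most $3\cdot2^{h(C)}$. The vector $e_C$ occurs in one term at $C$ and one at its parent, and $y_C$ occurs in two terms at $C$. By (6) and subadditivity, the changes to the vectors increase these terms by at most $18\theta\,\mathrm{tr}=\xi\,\mathrm{tr}$ in total.

The approximate matchings contribute one factor $1+\alpha$. Rounding and trimming multiply the value and the size by at most $(1+\theta)^{L+2}=1+O(\alpha)$. At the root, $\hat e=0$ and $\Sigma e_C\le0$ force $e_C=0$. So the root stores a plan that meets the value and size bounds of Lemma 7.

**Extracting an assignment.** Consider a plan stored at the root. The vectors inside all the terms $W(\cdot)$ of its value sum to
$$\sum_{b\in B}\delta_b-\sum_{a\in A}\ell'(a)\,\delta_a.$$
So the flows computed for these terms add up to a flow whose net outflow at $x$ is at least the number of clients at $x$ minus $\ell'(x)$. This flow has $m=O(nL\gamma^{-2d})$ arcs. We cancel its cycles in $O(m\log m)$ time [21].

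Now process the points in topological order. At $x$, take the clients located there together with those that have arrived. Keep up to $\ell'(x)$ of them, and forward the rest along the outgoing arcs within their flow values. The bound on the net outflow makes this possible, and only counts need to be stored.

The result is a load vector $\ell''\le\ell'$ with sum $|B|$ that can be served at no more than the cost of the flow. Since each $f_a$ is nondecreasing, the facility cost has not increased. One more matching computation gives a settled assignment with loads $\ell''$, at a further factor of at most $1+\alpha$. We list this assignment for each plan stored at the root.

**Time.** There are $O(nL)$ cells, and each tries $(\log n\Delta)^{\varepsilon^{-O(1)}}$ combinations. A client can be hosted by at most one cell per level. Hence the matching instances have total size $n(\log n\Delta)^{\varepsilon^{-O(1)}}$.

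In $\mathbb R^d$, the nets, partitions and portals of one level are found by storing the net points in a grid and inspecting $O(\gamma^{-d})$ grid boxes per point. In a doubling metric they are found by brute force. This proves Lemma 7, and Section 4 now gives the following.

**Theorem 1** *Fix $d$. Let facilities with nondecreasing cost functions and clients of unit demand, $n$ in all, lie in a metric of doubling dimension at most $d$. Let all nonzero distances and finite nonzero costs lie in $[1,\Delta]$. For every $k$ with OPT finite and every $0<\varepsilon\le1/2$, an assignment of cost at most $(1+\varepsilon)\mathrm{OPT}$ and size at most $(1+\varepsilon)k$ can be computed deterministically in $n^{O(1)}(\log n\Delta)^{\varepsilon^{-O(1)}}$ time. In particular, universal facility location with unit demands has a polynomial-time approximation scheme in such metrics.*

**Theorem 2** *Under the same assumptions, if the points lie in $\mathbb R^d$ under an $L_p$-norm, such an assignment can be computed with high probability in $n(\log n\Delta)^{\varepsilon^{-O(1)}}$ time.*

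For capacities and opening costs, a reduction given in the appendix makes $\Delta$ polynomial in $n/\varepsilon$.

**Theorem 3** *Fix $d$. Let facilities with arbitrary opening costs and hard capacities and clients of unit demand, $n$ in all, lie in $\mathbb R^d$ under an $L_p$-norm. For every $k$ with OPT finite and every $0<\varepsilon\le1/2$, one can compute with high probability, in $n(\log n)^{\varepsilon^{-O(1)}}$ time, an assignment that respects all capacities, costs at most $(1+\varepsilon)\mathrm{OPT}$ and has size at most $(1+\varepsilon)k$. With $k=|A|$, this is a $(1+\varepsilon)$-approximation for capacitated facility location.*

## A Appendix

**Proof of Lemma 1.** By packing, at most $c=O(1)$ points of $N_{i-3}$ lie within $2^{i+1}$ of any given point. So a ball of radius $r\le2^i$ meets at most $c$ parts of $\mathcal P_i$. It meets more than one part only if $\varrho2^i$ is within $r$ of the distance from its center to one of these $c$ points. This has probability at most $8cr/2^i$, and the same bound holds trivially when $r>2^i$.

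Choose $q$ with $2^q\ge2c$, and let $i_0=q\lfloor h/q\rfloor$. A set of diameter $O(2^h)$ meets $O(1)$ parts of $\mathcal P_{i_0}$. This bounds the number of children of a cell of level $h+1$. It also shows that if the highest-indexed partition splitting the ball is $\mathcal P_{i_0+jq}$, with $j\ge0$, then $Z=O(c^j)$. Therefore
$$\mathbb E[Z\cdot\mathbf 1_{Z>1}]\le\sum_{j\ge0}O(c^j)\cdot\frac{8cr}{2^{i_0+jq}}=O(r/2^h).\qquad\square$$

**Proof of Lemma 2.** (i) Let $h=h(C)$, and let $C_i$ be the level-$i$ cell containing $x$. Let $j$ be the least level in $[-1,h]$ with $|xv|\le2^j$, and put $j=h$ if there is none. Then $v$ is a portal of $C_j,\dots,C_h$, and the corresponding nodes are joined by edges of length zero.

If $j=-1$, then $v=x$ and we are done. Otherwise $|xv|>2^{j-1}$. Visit $(C_i,\pi_{i-g}(x))$ for $i=-1,\dots,j-1$, and then move to $(C_j,v)$. The first part has length at most $\gamma2^j$, and the last edge has length at most $\gamma2^j+|xv|$. The total is at most $(1+4\gamma)|xv|$.

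(ii) Let $h$ be the least level with $2^h\ge r/\alpha^3$, or the root level if there is none. By Lemma 1, the ball $D(x,4r)$ lies in one level-$h$ cell with probability $1-O(\alpha^3)$. Suppose it does, and let $y,z$ be in the ball. The portal $\pi_{h-g}(y)$ of that cell is within $2\gamma2^h<4\alpha^3r$ of $y$. Applying (i) twice, and using $|yz|\le8r$, gives
$$d_Q(y,z)\le(1+4\gamma)(|yz|+8\alpha^3r)\le|yz|+20\alpha^3r.\qquad\square$$

**Proof of Theorem 3.** Compute a 2-spanner of $X$ with $O(n)$ edges in $O(n\log n)$ time [4]. The *$\tau$-components* are the connected components formed by its edges of length at most $\tau$. They have diameter at most $n\tau$ and are more than $\tau/2$ apart.

Call $\tau$ *feasible* if some set of at most $k$ facilities, each of opening cost at most $\tau$, gives every $\tau$-component enough capacity for its own clients. Feasibility is monotone in $\tau$, and can be tested greedily in $O(n\log n)$ time. The least feasible $\tau$ is zero, an edge length or an opening cost, so binary search finds it.

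The value $2\,\mathrm{OPT}$ is feasible, and a feasible $\tau$ yields an assignment of cost at most $U=n^2\tau$. Hence $\tau/2\le\mathrm{OPT}\le U$. If $\tau=0$, we are done.

Otherwise, delete the facilities of opening cost above $U$. Translate the $2U$-components so that they are at least $4U$ apart and the whole instance has diameter $O(n^2U)$. Round the coordinates and opening costs to multiples of $\varepsilon\tau/(16dn)$. For an assignment that stays within components, as an optimal one does, these steps change the cost by at most $\varepsilon\tau/8\le\varepsilon\,\mathrm{OPT}/4$.

After scaling, $\Delta=(n/\varepsilon)^{O(1)}$. Apply Theorem 2 with parameter $\varepsilon/4$. Its output has modified cost at most $(1+\varepsilon/4)^2\,\mathrm{OPT}<2U$, so it stays within components. Its true cost is therefore at most $\big((1+\varepsilon/4)^2+\varepsilon/4\big)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. $\square$
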